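# Can Single Positive Labels Reveal the Class-Priors? Polynomial-Time Recovery for Additive Features with an Unknown Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-positive multi-label learning (SPMLL), each training example carries just one of its relevant labels. The existing estimator of the class-priors needs the annotated examples of a class to be an unbiased sample of its positives, and it needs a region almost free of negatives. We remove both requirements for additive features. In our model, an instance is a signal plus an independent background, the labels are linear functions of the signal, the signal's conditional mean is linear in the labels, and every relevant label has some chance of being reported. The laws of the background, the label sets and the annotator are otherwise arbitrary and unknown.

We prove that one semidefinite program per class, built from the first four cumulants, recovers the class-priors and conditionally unbiased pseudo-labels. Under moment and norm bounds, it needs polynomial time and polynomially many examples. When the signal is exactly linear in the labels, the class-priors and label covariances are estimated at the rate $n^{-1/2}$. In that case we also derive an unbiased risk estimator for linear least squares and, if the background is Gaussian, for smooth losses and predictors. The same program proves that class-priors are identifiable in full-rank log-linear models, including multi-label logistic regression. None of the four assumptions of the additive model can be omitted.

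## 1 Introduction

Multi-label learning predicts all the labels that are relevant to an instance. Complete annotations are expensive, and SPMLL [2] asks for only one positive label per example. Since no negative label is ever confirmed, the learner must find out by other means how many positives went unreported.

Liu, Xu, Wang and Geng [1] propose to use the class-priors for this purpose. Their method, CRISP, estimates each prior from a bin of high-scoring examples and inserts it into a risk estimator. Its guarantees rest on two conditions from positive-unlabeled learning.

The first condition is that the examples annotated with class $j$ follow $p(x\mid y_j=1)$. In SPMLL, however, labels compete for one annotation. Even a uniformly random annotator reports a relevant label with probability one over the number of relevant labels, so crowded examples are under-represented. The second condition is that some bin contains almost no negatives, which can fail when classes overlap. Without these conditions, it is unclear whether the data determine the priors at all.

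We show that they do when features are additive, by a method we call CUSP (CUmulant-based Single-Positive learning). Differences of cumulants between annotated classes cancel the unknown background. Because labels are Boolean, these differences satisfy a quadratic differential equation in certain unknown directions. Our main observation is that the semidefinite relaxation of this equation forces a sum of squares to vanish. This rules out the spurious solutions that would matter, however the labels depend on each other.

Our contributions are as follows.

- **Identification.** Under assumptions (A1)–(A4) of Section 3, every solution of an explicit semidefinite program gives the true class-prior and a conditionally unbiased pseudo-label (Theorem 4.2). The same program identifies the priors in full-rank log-linear models whose annotator depends only on the label set (Theorem 5.1).
- **Computation.** Under (A1)–(A4) and moment and norm bounds, time and sample size are polynomial, although the label distribution and the annotator have exponentially many free parameters (Theorem 4.3).
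- **Learning.** If the signal is exactly linear in the labels, priors and label covariances are recovered at the rate $n^{-1/2}$, although no two labels are ever observed together (Theorem 4.4). An unbiased risk estimator follows for linear least squares and, with a Gaussian background, for smooth losses and predictors (Theorem 4.5).

## 2 Related Work

SPMLL was introduced by Cole et al. [2]. Later methods fill in the missing labels by label enhancement [3], entropy maximization [4] or estimated priors [1]. Arroyo et al. [5] study biased annotators empirically. Cohen et al. [6] give sample bounds for finite hypothesis classes when the label set is a function of the instance and the annotator is uniform. In our setting, labels are random given the instance and the annotator is unknown.

Class-prior estimation is usually treated as mixture proportion estimation, under irreducibility or anchor-set conditions [7, 8]. The estimator of [1] adapts that of Garg et al. [9]. Irreducibility has been weakened [10] or replaced by conditional independence [11]. These results start from samples of a mixture and of its component, and SPMLL does not supply the latter.

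Additive models of multi-label data appear in [12]. The closest algorithmic work is by Jaffe et al. [13], who learn $x=My+\xi$ without any labels, for dependent Boolean $y$. They assume spherical noise of known form and non-degeneracy conditions on $y$, and their running time is in general exponential in the number of latent variables. Kueng and Tropp [14] solve noiseless binary factorization by semidefinite programming under a general-position condition. With one positive label per example, we obtain polynomial time with unknown noise and no general-position condition on the labels.

Several of our tools are established. Cancelling a shared component is the basis of multichannel blind deconvolution [16], and Ge and Zou [15] do it with cumulants. Turning a sum-of-squares proof of identifiability into an algorithm is a general method [17]. Our risk estimator uses Stein's identity [18]. The new ingredients are the identity in Lemma 4.1(b) and the program built on it.

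## 3 Preliminaries

Let $x\in\mathbb R^q$ be an instance, let $y\in\{0,1\}^c$ be its label vector, with $c\ge2$, and let $\gamma$ be the reported label, so that $y_\gamma=1$. The learner sees $n$ independent copies of $(x,\gamma)$. The class-priors are $\pi_j=\Pr(y_j=1)$. We write $\rho_j=\Pr(\gamma=j)$ and assume that $\rho=\min_j\rho_j>0$.

We assume $x=s+\xi$, where the *signal* $s$ and the *background* $\xi$ have finite fourth moments and satisfy the following.

- **(A1)** The background $\xi$ is independent of $(s,y,\gamma)$.
- **(A2)** $\mathbb E[s\mid y,\gamma]=My$ for some matrix $M\in\mathbb R^{q\times c}$.
- **(A3)** There are vectors $a_1,\dots,a_c$ with $a_j^\top s=y_j$ almost surely.
- **(A4)** There is $\alpha>0$ such that $\Pr(\gamma=j\mid y)\ge\alpha$ whenever $y_j=1$.

The matrix $M$, the vectors $a_j$ and all the distributions are unknown.

The basic example is $s=My$ with linearly independent columns, one prototype per class. More generally, each object that is present may add its own zero-mean random variation. This variation may have any law within a subspace that meets the span of the prototypes only at zero. Assumption (A3) concerns the signal, not the instance: the background may be large enough to make all classes overlap heavily.

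The ratio used by CRISP can be biased even in the basic example. Suppose that $\xi$ is a nonsingular Gaussian and that label $j$ sometimes occurs alone. Then $\sup_x\Pr(\gamma=j\mid x)=1$. For the top bins $S$ of this score,
$$\frac{\Pr(x\in S)}{\Pr(x\in S\mid\gamma=j)}=\frac{\rho_j}{\Pr(\gamma=j\mid x\in S)}\longrightarrow\rho_j .$$
The limit is the annotation frequency, which is below $\pi_j$ whenever label $j$ sometimes goes unreported.

**Notation.** The symbols $\mathbb E_j$ and $\operatorname{Cov}_j$ condition on $\gamma=j$. We put
$$\mu_j=\mathbb E_jx,\qquad C_j=\operatorname{Cov}_j(x),\qquad \theta_j=\mathbb E_jy,\qquad K_j=\operatorname{Cov}_j(y).$$
The standard basis vectors are $e_j$, so $K_je_j=0$. Norms of vectors, matrices and tensors are Euclidean (Frobenius).

For the finite-sample results, we assume known bounds $B,R\ge1$ with
$$\|a_j\|\le B,\qquad \|M\|\le R,\qquad \mathbb E\|x\|^8\le R^8,$$
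and a known number $\Lambda\ge cBR/(\alpha\rho)$. The relation $\lesssim$ hides a factor $\Lambda^{O(1)}$. All $O(1)$ exponents are absolute constants.

## 4 The Proposed Method

### 4.1 The CUSP Algorithm

Let $\kappa_m$ denote the cumulant tensor of order $m$. For two classes $j,k$, define
$$\Delta_m^{jk}=\kappa_m(x\mid\gamma=j)-\kappa_m(x\mid\gamma=k),\qquad L^{jk}(t)=\sum_{m=1}^4\frac{\Delta_m^{jk}[t,\dots,t]}{m!}.$$
By (A1), these quantities are unchanged when $x$ is replaced by $s$. For a symmetric matrix $X$ and a vector $b$, let
$$\Gamma^{jk}(t)=\big\langle X,\ \nabla^2L^{jk}+\nabla L^{jk}(\nabla L^{jk})^\top\big\rangle+b^\top\nabla L^{jk}. \tag{1}$$
Let $G^k(X,b)$ list the value, gradient and Hessian of $\Gamma^{jk}$ at $t=0$, for all $j\ne k$. The map $G^k$ is linear in $(X,b)$, and its coefficients can be estimated from data.

**Lemma 4.1.** *Assume (A1)–(A3).*

*(a) $G^k(a_ka_k^\top,a_k)=0$ for every $k$.*

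*(b) Let $j\neq k$, $p=\Pr(y_j=1\mid\gamma=k)$ and $g=\operatorname{Cov}_k(s,y_j)=MK_ke_j$. For every symmetric $X$ and every $b$,*
$$a_j^\top\nabla^2\Gamma^{jk}(0)\,a_j-(1-2p)\,a_j^\top\nabla\Gamma^{jk}(0)=4\,g^\top Xg. \tag{2}$$

The proof is in Appendix A.1. Suppose that $G^k(X,b)=0$ and $X\succeq ww^\top$. Then (2) shows that $w^\top x$ is uncorrelated with every label among the examples annotated $k$. It therefore behaves like a detector of label $k$, which is constant on that class.

It remains to fix the detector's scale and its behavior off the class. For a target class $i$, and vectors $w=(w_1,\dots,w_c)$, one more linear equation does this. Define
$$r_i(w)=\sum_j\rho_j\Big(\Delta_1^{ji}+\big(\Delta_2^{ji}+\Delta_1^{ji}(\Delta_1^{ji})^\top\big)w_i\Big)-\sum_{k\ne i}\Delta_2^{ki}w_k .$$
Consider the following semidefinite system in the unknowns $(X_k,b_k,w_k)_{k\le c}$:
$$G^k(X_k,b_k)=0\ \text{ and }\ X_k\succeq w_kw_k^\top\ \text{ for all }k,\qquad r_i(w)=0. \tag{3}$$

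**Theorem 4.2.** *Under (A1)–(A4), system (3) is feasible. For every solution, the pseudo-label $\psi_i(x)=1+w_i^\top(x-\mu_i)$ satisfies*
$$\mathbb E[\psi_i(x)\mid y,\gamma]=y_i\quad\text{almost surely},\qquad\text{and}\qquad\pi_i=1+w_i^\top\sum_j\rho_j\Delta_1^{ji}. \tag{4}$$
*In particular, the annotation frequencies and the first four moments of each annotated class determine all class-priors.*

The proof is in Appendix A.3. Algorithm 1 is the empirical version, with hats denoting estimates.

> **Algorithm 1: CUSP**
>
> **Input:** the training set, the bound $B$, and a tolerance $\tau$. If $\tau\ge1$, use $\hat w_i=0$ in Step 4.
>
> 1. Estimate $\rho_j$ and $\kappa_m(x\mid\gamma=j)$ for all $j$ and all $m\le4$.
> 2. For each class $i$, minimize $\|\hat r_i(w)\|$ subject to
> $$\|\hat G^k(X_k,b_k)\|\le\tau,\quad \operatorname{tr}X_k\le2B^2,\quad\|b_k\|\le2B\quad\text{for all }k,$$
> $$X_i\succeq w_iw_i^\top,\qquad X_k\succeq\tau^{1/2}w_kw_k^\top\quad\text{for }k\ne i.$$
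> Keep the component $\hat w_i$ of the solution.
> 3. Only in the case $s=My$, repeat three times: put $u=\hat w_i$, and replace $\hat w_i$ by a minimizer of $\|\hat G^i(wu^\top+uw^\top-uu^\top,\,w)\|$ over $\|w\|\le2B$.
> 4. **Output** $\hat\psi_i(x)=1+\hat w_i^\top(x-\hat\mu_i)$ and $\hat\pi_i=1+\hat w_i^\top\sum_j\hat\rho_j\hat\Delta_1^{ji}$.

All the optimization problems in Algorithm 1 are convex.

### 4.2 Estimation Error Bound

We measure the bias of a pseudo-label on a fresh example by
$$\beta_i^2=\mathbb E\big(\mathbb E[\hat\psi_i(x)\mid y,\gamma]-y_i\big)^2 .$$

**Theorem 4.3.** *Assume (A1)–(A4) and the bounds of Section 3. Suppose that every estimate in Step 1 has error at most $\varepsilon$. Let $\tau=\Lambda^{c_0}\varepsilon$, for a sufficiently large absolute constant $c_0$. Then Algorithm 1, without Step 3, satisfies*
$$|\hat\pi_i-\pi_i|\lesssim\varepsilon^{1/4},\qquad\beta_i^2\lesssim\varepsilon^{1/4}\qquad\text{for all }i.$$
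*With $n$ examples, one may take $\varepsilon=\Lambda^{O(1)}(n\delta)^{-1/2}$ with probability at least $1-\delta$. The running time is polynomial in $n$, $q$ and $\Lambda$.*

The proof is in Appendix A.4. Accuracy $\varepsilon_0$ thus needs $\Lambda^{O(1)}/(\delta\varepsilon_0^8)$ examples, with no further dependence on the dimension. The first part of the theorem is deterministic. It therefore also covers data whose frequencies and cumulants are only close to those of an additive model.

For exact prototypes, Step 3 improves the rate. Let $\lambda$ be the smallest number among $1$ and the nonzero eigenvalues of $\operatorname{Cov}(y)$. The algorithm does not need to know $\lambda$.

**Theorem 4.4.** *In the setting of Theorem 4.3, suppose that $s=My$ and include Step 3. Let $\hat C$ be the estimate of $\operatorname{Cov}(x)$ formed from Step 1. For all $i$ and $k$, each of*
$$|\hat\pi_i-\pi_i|,\qquad\beta_i,\qquad\big|\hat w_k^\top(\hat C-\hat C_i)\hat w_i-\operatorname{Cov}(y_i,y_k)\big|$$
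*is at most $(\Lambda/\lambda)^{O(1)}\varepsilon$.*

The proof is in Appendix A.5. The resulting exponent in $n^{-1/2}$ is optimal, since it cannot be improved for estimating a Bernoulli mean even with all labels observed.

### 4.3 Unbiased Risk Estimator

For a predictor $f=(f^1,\dots,f^c)$ and a loss $\ell$, the fully supervised risk is
$$\mathcal R(f)=\sum_j\mathbb E\,\ell(f^j(x),y_j).$$
Put $D_j(x)=\ell(f^j(x),1)-\ell(f^j(x),0)$, and define the corrected loss
$$\widetilde{\mathcal L}(f,x)=\sum_j\Big(\ell(f^j(x),0)+\psi_j(x)D_j(x)-(C_jw_j)^\top\nabla D_j(x)\Big). \tag{5}$$
Here $w_j$ is taken from the program for target class $j$. Evaluating (5) requires no label.

**Theorem 4.5.** *Assume (A1)–(A4) and $s=My$. Let $\mathcal F$ be a class of predictors with integrable losses, such that each $D_j$ is continuously differentiable, $\|\nabla D_j\|\le H$ and $\mathbb ED_j^2\le H^2$. Suppose that either every $D_j$ is affine or $\xi$ is Gaussian.*

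*(a) For any solutions of (3), $\mathbb E\widetilde{\mathcal L}(f,x)=\mathcal R(f)$ for all $f\in\mathcal F$.*

*(b) In the setting of Theorem 4.4, insert the estimates into (5). Let $\hat f$ minimize its average over $n'$ fresh instances. Then, in expectation over those instances,*
$$\mathbb E\,\mathcal R(\hat f)-\inf_{f\in\mathcal F}\mathcal R(f)\le4\,\mathfrak R_{n'}+H(\Lambda/\lambda)^{O(1)}\varepsilon,$$
*where $\mathfrak R_{n'}=\mathbb E\sup_{f\in\mathcal F}\big|\frac1{n'}\sum_l\sigma_l\widetilde{\mathcal L}(f,x_l)\big|$ is the Rademacher complexity of the corrected losses.*

The proof is in Appendix A.6. The affine case covers linear least squares with any background. The Gaussian case allows an unknown covariance, and it covers the absolute loss of [1] with smooth Lipschitz networks whose outputs lie in $[0,1]$.

## 5 Further Analysis

### 5.1 Log-Linear Posteriors

System (3) also applies to discriminative models, where the instances need not be additive. Suppose that
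$$p(y\mid x)=\nu(y)\exp(y^\top Wx)/Z(x),\qquad y\ne0, \tag{6}$$
for unknown weights $\nu(y)\ge0$ and an unknown matrix $W\in\mathbb R^{c\times q}$. A product form of $\nu$ gives multi-label logistic regression conditioned on a nonempty label set. A general $\nu$ allows label interactions of every order.

**Theorem 5.1.** *Assume (6) with $\operatorname{rank}W=c$. Suppose that $\gamma$ is independent of $x$ given $y$, that (A4) holds with $\rho>0$, and that $x$ has a positive density on some open set $U$. For $x_0\in U$, form system (3) with*
$$\rho_j=p(\gamma=j\mid x_0),\qquad\Delta_m^{jk}=\nabla^m\log\frac{p(\gamma=j\mid x)}{p(\gamma=k\mid x)}\bigg|_{x=x_0}.$$
*The system is feasible, and every solution satisfies*
$$p(y_i=1\mid x_0)=1+w_i^\top\sum_j\rho_j\Delta_1^{ji}.$$
*Consequently, the law of $(x,\gamma)$ determines all the posteriors $p(y_i=1\mid x)$ and all the class-priors.*

The proof is in Appendix A.7. In this model, the multi-label posterior can be computed from four derivatives of the single-label posterior. This is an identification result, and we claim no sample bound for it.

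### 5.2 Necessity of the Assumptions

**Proposition 5.2.** *For each of (A1)–(A4), there are two models that satisfy the other three assumptions, have the same law of $(x,\gamma)$, and have different class-priors.*

The proof is in Appendix A.8. The example for (A3) uses independent prototypes with random amplitudes and a uniform annotator. There, the background can imitate objects, so the priors must come from outside information.

## 6 Conclusion

Under the additive model (A1)–(A4), class-priors need not be supplied to an SPMLL learner. Four moments determine them, and a semidefinite program estimates them in polynomial time, with an unknown annotator and overlapping classes. With exact prototypes, the estimates converge at the parametric rate and lead to unbiased risk estimators in the cases of Theorem 4.5.

This paper contains no experiments. We do not know whether the rate $n^{-1/8}$ of Theorem 4.3 can be improved in general, or whether model (6) admits a polynomial sample bound.

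## A Appendix

### A.1 Proof of Lemma 4.1

Write $\equiv$ when two power series in $t$ agree in all terms of degree at most two. Let $\Phi_k$ be the degree-four cumulant polynomial of $s$ given $\gamma=k$, so that $L^{jk}=\Phi_j-\Phi_k$. Put $P_{lk}=\partial_{a_l}\Phi_k$. We claim that
$$\partial_{a_l}P_{lk}\equiv P_{lk}-P_{lk}^2,\qquad P_{kk}=1. \tag{7}$$

Let $F(t)=\sum_{m=0}^4\mathbb E_k(t^\top s)^m/m!$. Since $a_l^\top s=y_l=y_l^2$, we have $\partial_{a_l}^2F\equiv\partial_{a_l}F$. The series $\Phi_k$ and $\log F$ agree up to degree four. Hence $P_{lk}\equiv\partial_{a_l}F/F$ and
$$\partial_{a_l}P_{lk}\equiv\partial_{a_l}^2F/F-(\partial_{a_l}F/F)^2,$$
which gives the first claim. The second holds because $a_k^\top s=1$ given $\gamma=k$, and a cumulant of order at least two vanishes if one of its arguments is constant.

**(a)** With $P=P_{kj}$, we have $\partial_{a_k}L^{jk}=P-1$. For $X=a_ka_k^\top$ and $b=a_k$, this gives
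$$\Gamma^{jk}\equiv(P-P^2)+(P-1)^2+(P-1)=0 .$$

**(b)** Drop the superscripts $jk$ and put $a=a_j$. Then $\partial_aL=1-P_{jk}$, where $P_{jk}(0)=p$ and $\nabla P_{jk}(0)=g$. Thus $\Delta_2a=-g$, and (7) gives
$$\partial_a^2L\equiv(\partial_aL)^2-\partial_aL .$$
Comparing the terms of degrees one and two yields
$$\Delta_3[a,a]=(1-2p)\Delta_2a,\qquad\Delta_4[a,a]=(1-2p)\Delta_3[a]+2gg^\top. \tag{8}$$
Here brackets denote contraction in the indicated number of slots. Differentiating (1) gives
$$a^\top\nabla\Gamma(0)=\langle X,\Delta_3[a]\rangle+2\Delta_1^\top X\Delta_2a+b^\top\Delta_2a,$$
$$a^\top\nabla^2\Gamma(0)a=\langle X,\Delta_4[a,a]\rangle+2\Delta_1^\top X\Delta_3[a,a]+2g^\top Xg+b^\top\Delta_3[a,a].$$
By (8), the second expression equals $(1-2p)$ times the first, plus $4g^\top Xg$. ∎

### A.2 Two Auxiliary Lemmas

Fix the target class $i$, and put
$$\tilde s=s-\mathbb E_is,\qquad\omega=\mathbb E[y_i(y-\theta_i)],\qquad A=(a_1,\dots,a_c).$$

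**Lemma A.1.** *For every $v\in\mathbb R^c$, $|v^\top\omega|\le\alpha^{-1}(v^\top K_iv)^{1/2}$. Hence $\omega=K_i^{1/2}\omega'$ for some $\omega'$ with $\|\omega'\|\le1/\alpha$.*

*Proof.* By (A4), $\alpha\,\mathbb E[y_i\varphi(y)]\le\rho_i\mathbb E_i\varphi(y)$ for every $\varphi\ge0$. Take $\varphi=|v^\top(y-\theta_i)|$ and apply Cauchy–Schwarz. The inequality shows that $\omega$ is orthogonal to $\ker K_i$. It also shows that $\omega'=(K_i^{1/2})^{+}\omega$ has the stated norm. ∎

**Lemma A.2.** *(a) Let $d\in\mathbb R^c$, $w_i=a_i$, and $w_k=-d_ka_k$ for $k\ne i$. Then $r_i(w)=M(\omega-K_id)$.*

*(b) For arbitrary $w$, define*
$$v=M^\top w_i-e_i,\qquad\eta(y)=v^\top(y-\theta_i),\qquad u_k=K_kM^\top w_k .$$
*Then $\mathbb E[\psi_i(x)\mid y,\gamma]=y_i+\eta(y)$ and $u_i=K_iv$. Moreover,*
$$\mathbb E\eta^2=(Av)^\top r_i(w)-v^\top\omega+v^\top u_i+\sum_{k\ne i}\big(v^\top u_k-u_i^\top M^\top w_k\big), \tag{9}$$
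$$\mathbb E\eta=v^\top\omega-a_i^\top r_i(w)-\sum_{k\ne i}e_i^\top u_k. \tag{10}$$

*Proof.* Replacing $x$ by $s$ in the cumulant differences gives
$$r_i(w)=\mathbb E\big[\tilde s\,(1+w_i^\top\tilde s)\big]-\operatorname{Cov}_i(s)w_i-\sum_{k\ne i}\big(\operatorname{Cov}_k(s)-\operatorname{Cov}_i(s)\big)w_k. \tag{11}$$
By (A2) and (A3),
$$\mathbb E[\tilde s\mid y,\gamma]=M(y-\theta_i),\qquad A^\top\tilde s=y-\theta_i,\qquad\operatorname{Cov}_k(s)A=MK_k .$$

For (a), we have $1+a_i^\top\tilde s=y_i$, so the first term of (11) is $M\omega$. The second term vanishes. Since $K_ke_k=0$, the sum equals $\sum_{k\ne i}d_kMK_ie_k=MK_id$.

For (b), the conditional mean of $\psi_i(x)$ is $1+w_i^\top M(y-\theta_i)=y_i+\eta$, because $e_i^\top\theta_i=1$. Also, $u_i=K_iv$ because $K_ie_i=0$. Pairing (11) with $Ad$, for any $d\in\mathbb R^c$, gives
$$(Ad)^\top r_i(w)=\mathbb E\big[(y_i+\eta)\,d^\top(y-\theta_i)\big]-d^\top u_i-\sum_{k\ne i}\big(d^\top u_k-d^\top K_iM^\top w_k\big).$$
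Note that $\mathbb E[y_i\eta]=v^\top\omega$. The choice $d=v$ gives (9). The choice $d=e_i$ gives (10), since $y_i(y_i-1)=0$. ∎

### A.3 Proof of Theorem 4.2

**Feasibility.** By Lemma A.1, there is $d$ with $K_id=\omega$. Choose $w$ as in Lemma A.2(a), so that $r_i(w)=0$. Put
$$(X_k,b_k)=\max(1,d_k^2)\,(a_ka_k^\top,\ a_k).$$
Then $X_k\succeq w_kw_k^\top$, and Lemma 4.1(a) gives $G^k(X_k,b_k)=0$.

**Correctness.** Take any solution. For $j\ne k$, the $j$-th coordinate of $u_k$ is $g^\top w_k$, where $g=MK_ke_j$. Its $k$-th coordinate is zero. By (2),
$$(g^\top w_k)^2\le g^\top X_kg=0 .$$
Hence $u_k=0$ for all $k$. In particular $K_iv=0$, so $v^\top\omega=0$ by Lemma A.1.

Equation (9) now gives $\mathbb E\eta^2=0$. This is the first part of (4). Taking expectations gives the second part, since $\mathbb Ex-\mu_i=\sum_j\rho_j\Delta_1^{ji}$. ∎

### A.4 Proof of Theorem 4.3

If $\tau\ge1$, the bounds are trivial, so assume $\tau<1$. The true cumulants have norm $\lesssim1$. The coefficients of $G^k$ and $r_i$ are polynomials of bounded degree in the cumulants and frequencies. For large enough $c_0$, it follows that
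$$\|\hat G^k(X,b)-G^k(X,b)\|\le\tau/2$$
whenever $\|X\|\le12B^2$ and $\|b\|\le2B$. Every feasible point has $\|w_i\|\lesssim1$ and $\|w_k\|\lesssim\tau^{-1/4}$. At such points, $\|\hat r_i(w)-r_i(w)\|\lesssim\tau^{3/4}$.

**The optimal value is small.** Put $\sigma=\tau^{1/4}/\alpha$ and $d=(K_i+\sigma^2I)^{-1}\omega$. Lemma A.1 and the inequality $\sqrt z/(z+\sigma^2)\le1/(2\sigma)$ give
$$\|d\|\le\tfrac12\tau^{-1/4},\qquad\|\omega-K_id\|=\sigma^2\|d\|\le\frac{\tau^{1/4}}{2\alpha^2}.$$
Take $X_k=a_ka_k^\top$, $b_k=a_k$, and $w$ as in Lemma A.2(a). This point is feasible, and its objective value is $\lesssim\tau^{1/4}$. The computed solution therefore satisfies
$$\|r_i(w)\|\lesssim\tau^{1/4},\qquad\|G^k(X_k,b_k)\|\le2\tau .$$

**The solution is accurate.** By (2), $g^\top X_kg\lesssim\tau$ for every $g=MK_ke_j$. The semidefinite constraints then give
$$\|u_i\|\lesssim\tau^{1/2},\qquad\|u_k\|\lesssim\tau^{1/4}\quad(k\ne i).$$
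Since $\|v\|\lesssim1$, Lemma A.1 gives
$$|v^\top\omega|\le\alpha^{-1}(v^\top u_i)^{1/2}\lesssim\tau^{1/4}.$$
We also have $|u_i^\top M^\top w_k|\lesssim\tau^{1/2}\tau^{-1/4}$. Every term on the right of (9) and (10) is therefore $\lesssim\tau^{1/4}$.

Finally, $\mathbb E\psi_i=\pi_i+\mathbb E\eta$. Replacing $\mu_i$, $\rho_j$ and $\Delta_1^{ji}$ by their estimates changes $\psi_i$ and $\mathbb E\psi_i$ by $\lesssim\varepsilon$. This proves both bounds.

**Sample size.** Estimate the tensors $\mathbb E[\mathbf 1\{\gamma=j\}x^{\otimes m}]$, for $0\le m\le4$, by sample averages. Their total expected squared error is at most $5R^8/n$. By Markov's inequality, the total error is at most $(5R^8/(n\delta))^{1/2}$ with probability at least $1-\delta$.

If this number exceeds $\rho/2$, then $\tau\ge1$ and the claim is trivial. Otherwise, every $\hat\rho_j$ is at least $\rho/2$. The conditional cumulants are polynomials in these tensors divided by $\rho_j$, so their errors are $\lesssim(n\delta)^{-1/2}$.

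**Running time.** The program has polynomial size and a bounded feasible set. That set contains a ball of inverse-polynomial radius around the point $X_k=a_ka_k^\top+\zeta I$, $b_k=a_k$, $w_k=0$, for a suitable inverse-polynomial $\zeta>0$. The argument above needs the minimum only to additive accuracy $\tau$, which the ellipsoid method attains in polynomial time. ∎

### A.5 Proof of Theorem 4.4

Now $\tilde s=M(y-\theta_i)$, so $\|\tilde s\|\le R\sqrt c$. Define the seminorm
$$|h|_*=\big(\mathbb E(h^\top\tilde s)^2\big)^{1/2}.$$
For $h=w_i-a_i$, we have $h^\top\tilde s=\eta(y)$. Write $G=G^i$, and let
$$J(h)=G(ha_i^\top+a_ih^\top,\ h).$$

**Claim 1.** *$\|G(hh'^\top+h'h^\top,0)\|\lesssim|h|_*|h'|_*$.*

Expand each cumulant difference in moments of $\tilde s$ under the two classes. Every resulting term is a product of moments in which $h^\top\tilde s$ and $h'^\top\tilde s$ each occur once. All other factors are bounded coordinates of $\tilde s$, whose norm is at most $R\sqrt c$. Apply Cauchy–Schwarz and the bound $\mathbb E_j(h^\top\tilde s)^2\le|h|_*^2/\rho$.

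**Claim 2.** *$|h|_*\lesssim\lambda^{-1/2}\|J(h)\|$.*

Fix $j\ne i$. Put $a=a_i$, $P=1+\partial_aL^{ji}$ and $Q=\partial_hL^{ji}$. The polynomial (1) that defines $J(h)$ is
$$\Gamma=2\partial_aQ+(2P-1)Q .$$
We have $\partial_aQ=\partial_hP$, and $\partial_aP\equiv P-P^2$ by (7). Hence, in all terms of degree at most one,
$$\partial_a^2Q=(1-2P)\partial_aQ,\qquad\partial_a\Gamma=(1-2P)\partial_aQ+2P(1-P)Q .$$
Since $4P(1-P)+(2P-1)^2=1$, it follows that, in the same degrees,
$$Q=2\partial_a\Gamma+(2P-1)\Gamma .$$
Therefore $Q(0)=h^\top\Delta_1^{ji}$ and $\nabla Q(0)=\Delta_2^{ji}h$ both have norm $\lesssim\|J(h)\|$.

Put $v=M^\top h$. Then
$$A^\top\Delta_2^{ji}h=(K_j-K_i)v,\qquad h^\top\Delta_1^{ji}=v^\top(\theta_j-\theta_i).$$
The $j$-th coordinate of the first vector is $-(K_iv)_j$. Letting $j$ vary gives $\|K_iv\|\lesssim\|J(h)\|$, and then $\|K_jv\|\lesssim\|J(h)\|$ for all $j$.

The law of total covariance now gives $\|\operatorname{Cov}(y)v\|\lesssim\|J(h)\|$. The claim follows from
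$$|h|_*^2=v^\top\operatorname{Cov}(y)v+\big(v^\top(\mathbb Ey-\theta_i)\big)^2\le\lambda^{-1}\|\operatorname{Cov}(y)v\|^2+\max_j\big(v^\top(\theta_j-\theta_i)\big)^2 .$$

**The iteration.** In Step 3, write $u=a_i+h_0$ and $w=a_i+h$. By linearity and Lemma 4.1(a),
$$G(wu^\top+uw^\top-uu^\top,\ w)=J(h)+G(hh_0^\top+h_0h^\top-h_0h_0^\top,\ 0).$$
The choice $h=0$ is feasible, and by Claim 1 its residual is $\lesssim|h_0|_*^2$. The computed minimizer, found to additive accuracy $\varepsilon$, thus has population residual $\lesssim\varepsilon+|h_0|_*^2$. Claims 1 and 2 give
$$|h|_*\le N\big(\varepsilon+|h_0|_*^2+|h_0|_*|h|_*\big),\qquad N=(\Lambda/\lambda)^{O(1)}.$$

By Appendix A.4, the starting point satisfies $|h_0|_*\le N\varepsilon^{1/8}$, after enlarging $N$. Suppose that $\varepsilon\le N^{-c_1}$ for a large absolute constant $c_1$. Then $N|h_0|_*\le1/2$ at each of the three steps, so
$$|h|_*\le2N(\varepsilon+|h_0|_*^2).$$
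The successive errors are at most $N^{O(1)}\varepsilon^{1/4}$, $N^{O(1)}\varepsilon^{1/2}$ and $N^{O(1)}\varepsilon$. If instead $\varepsilon>N^{-c_1}$, the last bound is trivial, because $|h|_*\lesssim1$.

We have proved $(\mathbb E\eta^2)^{1/2}\le N^{O(1)}\varepsilon$, which bounds both $\beta_i$ and $|\hat\pi_i-\pi_i|$. Let $\eta_k$ be the corresponding error function for target class $k$. The background covariance cancels in $\operatorname{Cov}(x)-C_i$, so
$$\hat w_k^\top(\operatorname{Cov}(x)-C_i)\hat w_i=\operatorname{Cov}(y_k+\eta_k,\ y_i+\eta_i)-\operatorname{Cov}_i(y_k+\eta_k,\ \eta_i).$$
Cauchy–Schwarz and the error bounds of Step 1 give the last assertion. ∎

### A.6 Proof of Theorem 4.5

Let $\tilde\xi=\xi-\mathbb E\xi$ and $\Sigma=\operatorname{Cov}(\xi)$. For any $w_j$, define $v_j$ and $\eta_j$ as in Lemma A.2 with target class $j$. Since $s=My$,
$$\psi_j(x)=y_j+\eta_j(y)+w_j^\top\tilde\xi,\qquad C_jw_j=\Sigma w_j+MK_jv_j .$$
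Under either hypothesis of the theorem,
$$\mathbb E[\tilde\xi D_j(x)]=\Sigma\,\mathbb E\nabla D_j(x).$$
For affine $D_j$, this follows directly from (A1). For Gaussian $\xi$, it is Stein's identity [18], applied conditionally on $y$.

Because $\ell(f^j,y_j)=\ell(f^j,0)+y_jD_j$, we obtain
$$\mathbb E\widetilde{\mathcal L}(f,x)-\mathcal R(f)=\sum_j\Big(\mathbb E[\eta_jD_j]-(MK_jv_j)^\top\mathbb E\nabla D_j\Big).$$
Moreover,
$$\|MK_jv_j\|\lesssim(v_j^\top K_jv_j)^{1/2}\le(\mathbb E\eta_j^2/\rho)^{1/2}.$$
For solutions of (3), every $\eta_j$ vanishes, which proves (a).

For (b), Appendix A.5 bounds the difference above by $H(\Lambda/\lambda)^{O(1)}\varepsilon$, uniformly in $f$. Estimating $\mu_j$ and $C_j$ adds an error $\lesssim H\varepsilon$. The excess risk is at most twice this bias, plus twice the uniform deviation of the empirical corrected risk from its mean. By symmetrization [19], that deviation has expectation at most $2\mathfrak R_{n'}$. ∎

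### A.7 Proof of Theorem 5.1

Since $\gamma$ is independent of $x$ given $y$, model (6) gives
$$p(\gamma=j\mid x_0+t)=\frac{Z(x_0)}{Z(x_0+t)}\;p(\gamma=j\mid x_0)\;\mathbb E\big[e^{t^\top W^\top y}\mid\gamma=j,\ x=x_0\big].$$
The factor involving $Z$ cancels between classes. The stated derivatives are therefore the cumulant differences of an auxiliary model. In it, $(y,\gamma)$ has its conditional law given $x=x_0$, the signal is $s=W^\top y$, and $\xi=0$.

Because $W$ has rank $c$, there are vectors $a_j$ with $Wa_j=e_j$. The auxiliary model thus satisfies (A1)–(A4), and its class-priors are $p(y_i=1\mid x_0)$. Theorem 4.2 gives feasibility and the formula.

The law of $(x,\gamma)$ determines the continuous functions $p(\gamma=j\mid x)$ on $U$. It therefore determines $p(y_i=1\mid x)$ on $U$. These functions are real-analytic on $\mathbb R^q$, so they are determined everywhere. Averaging over $x$ gives the priors. ∎

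### A.8 Proof of Proposition 5.2

Let $c=2$, and let $\gamma$ be uniform. The reference model has $y=e_\gamma$, $x=s=(e_\gamma,0,0)\in\mathbb R^4$ and $\xi=0$. It satisfies all four assumptions and has priors $(1/2,1/2)$. Each of the following three models has the same law of $(x,\gamma)$.

- **Without (A1).** Take $y=(1,1)$, $s=(0,0,1,1)$ and $\xi=x-s$. The priors are $(1,1)$.
- **Without (A2).** Take $y=(1,1)$, $s=x+(0,0,1,1)$ and $\xi=(0,0,-1,-1)$. The priors are $(1,1)$.
- **Without (A4).** Take $y=(1,0)$ when $\gamma=1$ and $y=(1,1)$ when $\gamma=2$. Let $s=x$ and $\xi=0$, with $M=(e_1,\ e_2-e_1)$, $a_1=e_1+e_2$ and $a_2=e_2$. The priors are $(1,1/2)$.

**Without (A3).** Let $E_1,E_2$ be independent exponential variables of mean one. Let $T$ be zero with probability $1/2$, and exponential of mean two otherwise. For independent $E_1$ and $T$, the sum $E_1+T$ is exponential of mean two, because
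$$\frac1{1-t}\Big(\frac12+\frac1{2(1-2t)}\Big)=\frac1{1-2t}.$$

In the first model, $y=e_\gamma$ and $s=(E_1y_1,E_2y_2)$, and the coordinates of $\xi$ are independent copies of $T$.

In the second model, $y$ equals $(1,0)$, $(0,1)$ and $(1,1)$ with probabilities $1/4$, $1/4$ and $1/2$. The annotator is uniform, $s=(2E_1y_1,2E_2y_2)$, and $\xi=0$.

Both models satisfy (A1), (A2) and (A4). In both, given $\gamma$, the annotated coordinate of $x$ is exponential of mean two, and the other coordinate is an independent copy of $T$. Their priors are $(1/2,1/2)$ and $(3/4,3/4)$, respectively. ∎
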